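# How Many Test Problems Are Needed to Tune a Trust Region Algorithm for Bound Constrained Optimization?

Claude

*Autonomous unpublished manuscript*

The four parameters of the basic trust region algorithm are often chosen by minimizing its cost on a test set. We determine how large that set must be, in the worst case over distributions of problems. The algorithm uses exact second-order models, box-shaped trust regions, exact arithmetic, and at most $T$ iterations. For twice continuously differentiable piecewise polynomials with $K\ge1$ pieces of degree $D\ge6$ in a fixed number $n\ge3$ of variables, $\Theta(T\log(KD)/\delta^2)$ test problems are necessary and sufficient to come within $\delta T$ iterations of the best parameters on average, where $\delta\le1/32$. For convex cubic splines in one variable with $K\ge T^2$ pieces, the answer is $\Theta(T\log K/\delta^2)$. The hard instances for these two results have coefficients exponentially large in $T$. For analytic functions of three variables whose first three derivatives are uniformly bounded, no finite test set suffices. Finally, on a given test set of convex cubic splines, tuning to within a factor $T^{1-\alpha}$ of the optimal cost is NP-hard for every fixed $\alpha\in(0,1)$.

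## 1. Introduction

Trust region algorithms are a standard tool for the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\}. \tag{1}$$

Their cost depends on two thresholds $\eta_0,\eta_1$, which classify a trial step, and two factors $\zeta,\varsigma$, which shrink and enlarge the radius. Convergence theory leaves these numbers almost free, so they are selected by experiment. We ask when such an experiment predicts performance on new problems, and how hard it is to carry out.

*1.1. Parameter Estimation for Trust Region Methods.* Gould et al. [1] compared many parameter values on a test collection and found that the customary ones were not the best. Audet and Orban [2] posed the choice as a derivative-free optimization problem, now a standard application of that subject [3, Section 1.2.2].

Our starting point is the work of Gao, Cao, and Yang [4, Section 4.2]. They applied a derivative-free filter algorithm to this problem, using 54 test problems and a limit of about 1000 evaluations per run. They replaced $(0.25,0.75,0.5,2)$ by $(0.238721,0.923489,0.352533,2.304294)$, and the total number of evaluations fell from 14221 to 12752. This gain is measured on the problems used to find the parameters, and the search is local. It leaves open whether tuned parameters must generalize and whether nearly optimal ones can be computed.

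*1.2. Sample Complexity of Algorithm Tuning.* Gupta and Roughgarden [5] formulated tuning as a statistical learning problem. They bounded the number of examples needed to tune the step size of gradient descent on smooth convex functions under a progress assumption. General upper bound methods appear in [6, 7], and Sharma [8] treats gradient descent on nonconvex classes. The bounds in [5, 8] grow polynomially with the iteration budget. Strong sensitivity to parameters is known for branch and bound [9]. We are not aware of an earlier sample complexity or hardness theorem for trust region parameters.

*1.3. Iterations That Read the Digits of a Parameter.* Our upper bound applies the counting method of Goldberg and Jerrum [10]. The main contribution is the lower bounds. One step on the trust region boundary writes $\varsigma$ into the iterate. Each later Newton step then exposes further digits of $\varsigma$, and any one digit can decide whether the run ends early.

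This is related to bit extraction in neural networks [11] and to the chaotic dynamics of Newton's method [12]. Prescribing derivatives along a slow Newton sequence is an idea from [13]. The additional difficulty here is to control the ratio test and the radius for every parameter vector at once. The main features of this paper are as follows:

- (i) For piecewise polynomials of degree $D\ge6$ in fixed dimension $n\ge3$, we find the required number of test problems up to a constant factor, jointly in the budget, accuracy, degree, and number of pieces. It is linear in the budget already for sextic polynomials in three variables.
- (ii) Convexity does not remove the difficulty. The same law holds for convex cubic splines in one variable with $K\ge T^2$ pieces.
- (iii) Uniform bounds on the first three derivatives give no finite guarantee in three variables.
- (iv) Approximate tuning on a given test set of convex splines is NP-hard, although there are only four parameters.

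Section 2 states the algorithm and the tuning problem. Section 3 determines the number of test problems. Section 4 treats the computation of the parameters, and Section 5 concludes.

*Notation.* $P_\Omega$ is the Euclidean projection onto $\Omega$. The letter $C$ denotes a positive absolute constant, which may change between occurrences. Throughout, $T\ge20$ is an integer, $0<\varepsilon<1$, and $0<\delta\le1/32$.

## 2. The Trust Region Algorithm and Its Tuning Problem

A *problem* is a triple $\pi=(f,\Omega,x_0)$, where $\Omega$ is a compact box, $f\in C^2(\Omega)$, and $x_0\in\Omega$. Criticality is measured by $\chi(x)=\|x-P_\Omega(x-\nabla f(x))\|_2$. As in [4], the parameter set is

$$S=\{s=(\eta_0,\eta_1,\zeta,\varsigma): 0\le\eta_0<\eta_1<1,\ 0<\zeta<1<\varsigma\}.$$

We write $s(\varsigma)=(1/4,3/4,1/2,\varsigma)$. The following is the basic method tuned in [4], specified with the Taylor model and a box-shaped trust region. Arithmetic is exact.

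**Algorithm 1** (basic trust region method). Set $\Delta_0=1$ and $j=0$.

*Step 1.* If $\chi(x_j)\le\varepsilon$, stop.

*Step 2.* Let $p_j$ be the lexicographically smallest global minimizer of

$$q_j(p)=\nabla f(x_j)^\top p+\tfrac12p^\top\nabla^2f(x_j)p\quad\text{subject to}\quad x_j+p\in\Omega,\ \ \|p\|_\infty\le\Delta_j .$$

*Step 3.* Compute $\rho_j=(f(x_j)-f(x_j+p_j))/(-q_j(p_j))$. Set $x_{j+1}=x_j+p_j$ if $\rho_j\ge\eta_0$, and $x_{j+1}=x_j$ otherwise.

*Step 4.* Set

$$\Delta_{j+1}=\begin{cases}\zeta\|p_j\|_\infty,&\rho_j<\eta_0,\\ \Delta_j,&\eta_0\le\rho_j<\eta_1,\\ \max\{\varsigma\|p_j\|_\infty,\Delta_j\},&\rho_j\ge\eta_1.\end{cases} \tag{2}$$

Increase $j$ by one and return to Step 1.

The *cost* $\phi(\pi,s)$ is the index at which the algorithm stops, truncated at $T$. For a distribution $\mathcal D$ on problems, let $\psi_{\mathcal D}(s)=\mathbb E_{\pi\sim\mathcal D}\,\phi(\pi,s)$. To avoid questions of measurability, all distributions have countable support.

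**Definition 2.** A *tuner* is a possibly randomized rule that receives $N$ problems in full and returns $\hat s\in S$. For a class $\mathcal C$ of problems, $N(\mathcal C,\delta)$ is the least $N$ for which some tuner satisfies

$$\mathbb E\,\psi_{\mathcal D}(\hat s)\le\inf_{s\in S}\psi_{\mathcal D}(s)+\delta T$$

for every distribution $\mathcal D$ on $\mathcal C$, when the test problems are drawn independently from $\mathcal D$.

**Definition 3.** We use three classes.

1. $\mathcal P(n,D,K)$ consists of the piecewise polynomial problems in $n$ variables. Precisely, the signs at $x$ of at most $K$ polynomials of degree at most $D$ select one of at most $K$ polynomials of degree at most $D$. The selected polynomial has the same value, gradient, and Hessian as $f$ at $x$. The case $K=1$ is that of polynomials.
2. $\mathcal S(K)\subset\mathcal P(1,3,K)$ consists of the problems whose objective is a convex $C^2$ cubic spline in one variable with at most $K$ pieces. We put $\mathcal S=\bigcup_K\mathcal S(K)$.
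3. $\mathcal A$ consists of the problems in three variables whose objective is real analytic, with all partial derivatives of orders one, two, and three bounded by 13 in absolute value on $\Omega$.

The first two classes place no bound on the coefficients.

*Remark 4.* Our lower bounds do not use the tie-breaking rule. From Steps 3 and 4 they use only two facts: a step with $\rho_j\ge\eta_0$ is accepted, and the last case of (2) applies when $\rho_j>1$. They therefore persist if a nonmonotone or filter test accepts additional steps. In one variable they also cover Euclidean trust regions.

## 3. The Number of Test Problems

**Theorem 5.**

*(a) For $n\ge1$, $D\ge2$, and $K\ge1$,*

$$N(\mathcal P(n,D,K),\delta)\le C\,\frac{T\,(n+\log(KD))}{\delta^2}.$$

*This bound is attained by minimizing the total cost on the test set.*

*(b) For $n\ge3$, $D\ge6$, and $K\ge1$,*

$$N(\mathcal P(n,D,K),\delta)\ge\frac{T\log(KD)}{C\delta^2}.$$

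*(c) For $K\ge6T$,*

$$N(\mathcal S(K),\delta)\ge\frac{T\log(K/T)}{C\delta^2}.$$

Parts (a) and (b) match for fixed $n\ge3$. Parts (a) and (c) match for $K\ge T^2$.

**Theorem 6.** *Let $\mathcal C$ be $\mathcal S$ or $\mathcal A$. For every $N$ and every tuner that uses $N$ test problems, there is a distribution on $\mathcal C$ with two properties. One parameter vector solves every problem in its support within five iterations. The tuned vector has cost $T$ on a new problem with probability at least $1/4$.*

The rest of this section proves these theorems through Lemmas 7 and 10–13.

### 3.1. The Upper Bound

**Lemma 7.** *For each $\pi\in\mathcal P(n,D,K)$, the cost $\phi(\pi,s)$ is determined by the signs of at most $(C^nK^2)^{T+1}$ polynomials in $s$, each of degree at most $(CnD^2)^{T+1}$.*

*Proof.* Consider one iteration from the state $(x,\Delta)$. Each coordinate of the step $p$ equals one of $l_i-x_i$, $u_i-x_i$, $-\Delta$, $\Delta$, or is free, meaning strictly between its bounds. There are $5^n$ such patterns.

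The model gradient vanishes in the free coordinates. The Hessian restricted to them is nonsingular. Otherwise the model would be constant on a feasible segment with $p$ in its interior, contrary to lexicographic minimality. By Cramer's rule, once the piece at $x$ is known, $p$ is one of at most $5^n$ candidates. Each is a rational function of $(x,\Delta)$, with a common denominator and degree at most $CnD$.

The signs of the following rational functions of $(x,\Delta,s)$ determine the iteration:

- the polynomials that select the piece at $x$, and at $x+p$ for each candidate;
- the comparisons that define $P_\Omega$, and $\chi^2-\varepsilon^2$ in each resulting case;
- the determinants and feasibility conditions of the candidates, and the pairwise differences of their model values and coordinates;
- the two ratio tests and the comparisons needed in (2).

Over all pieces and candidates, there are at most $C^nK^2$ such tests. They decide whether to stop, and otherwise select one of at most $C^nK$ rational update maps for $(x,\Delta)$. All degrees are at most $CnD^2$.

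Now compose every sequence of at most $T$ update maps, starting from $(x_0,1)$, and substitute the result into every test. List all numerators and denominators. These are polynomials in $s$ with the stated bounds on number and degree. By induction on the iteration, their signs determine which sequence is executed and when it stops. □

*Proof of Theorem 5(a).* We use two published results.

- Any $L\ge4$ polynomials of degree at most $d\ge1$ in four real variables have at most $(2edL)^4$ sign vectors, zeros included. This is Warren's bound in the form given in [10].
- For a class of events of VC dimension at most $V\ge1$, the expected largest difference between probability and empirical frequency on $N$ samples is at most $C\sqrt{V/N}$ [14, Theorem 8.3.23].

Fix $k<T$, and suppose that the events $\{\pi:\phi(\pi,s)>k\}$, $s\in S$, shatter $V$ problems. Let $L$ and $d$ be the bounds in Lemma 7. Then $2^V\le(2edVL)^4$, so

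$$V\le C\log(dL)\le CT(n+\log(KD))=:V_0 .$$

Since $\phi=\sum_{k=0}^{T-1}\mathbf 1[\phi>k]$, the expected uniform distance between the average test cost and $\psi_{\mathcal D}$ is at most $CT\sqrt{V_0/N}$. The average test cost takes finitely many values, so it has a minimizer. The expected excess cost of that minimizer is at most twice this distance. □

*Remark 8.* Suppose that $\zeta$ and $\varsigma$ are fixed and only the thresholds are tuned. Any problem then produces at most $3^T$ possible ratios, and its cost is determined by comparing them with $\eta_0$ and $\eta_1$. The same proof shows that $CT/\delta^2$ test problems suffice for arbitrary $C^2$ objectives. The impossibility in Theorem 6 is thus due to the radius factors.

### 3.2. Switch Families

A lower bound must exclude a single parameter vector that is good on all the hard problems. Property (S1) below does this.

**Definition 9.** Problems $\pi_{i,\sigma}$, with $1\le i\le M$ and $\sigma=\pm1$, form a *switch family of size $M$ with times $\tau_i$* if the following hold.

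(S1) For every $s\in S$ and every $i$, both costs $\phi(\pi_{i,\pm1},s)$ are at least $\tau_i$, and at least one equals $T$.

(S2) For every $a\in\{\pm1\}^M$ there is $s_a\in S$ with $\phi(\pi_{i,a_i},s_a)=\tau_i$ for all $i$.

**Lemma 10.** *Suppose that $\mathcal C$ contains a switch family of size $M$ with all $\tau_i\le T/2$.*

*(a) $N(\mathcal C,\delta)>M/(1536\,\delta^2)$.*

*(b) For every tuner with $N\le M/2$, there is $a$ such that, under the uniform distribution on $\{\pi_{i,a_i}\}_i$, the tuned vector has cost $T$ on a new problem with probability at least $1/4$.*

*Proof.* We use Assouad's method [15]. For $0<\beta\le1$, let $\mathcal D_a$ give mass $(1+\beta\sigma a_i)/(2M)$ to $\pi_{i,\sigma}$. Draw $a$ uniformly.

Given the output $\hat s$, use (S1) to choose $\hat a_i$ with $\phi(\pi_{i,-\hat a_i},\hat s)=T$. On every problem in the family, $\hat s$ costs at least as much as $s_{\hat a}$. Hence

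$$\psi_{\mathcal D_a}(\hat s)-\psi_{\mathcal D_a}(s_a)\ge\frac{\beta}{M}\sum_{i:\hat a_i\ne a_i}(T-\tau_i). \tag{3}$$

For (a), take $\beta=16\delta\le1/2$. If $a$ and $a'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of their $N$ samples is

$$\frac{N\beta}{M}\log\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}{M}.$$

For $N\le M/(6\beta^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. Thus $\Pr(\hat a_i\ne a_i)\ge1/4$ for each $i$. By (3), some $a$ has expected excess cost at least $\beta T/8=2\delta T$.

For (b), take $\beta=1$. An index $i$ is absent from the test set with probability at least $1-N/M\ge1/2$. In that event $a_i$ is independent of $\hat s$, so $\hat a_i\ne a_i$ with conditional probability $1/2$. Averaging over $i$ and $a$ proves the claim. □

Both constructions below use the cubic B-spline

$$B(u)=\begin{cases}\frac23-u^2+\frac12|u|^3,&|u|\le1,\\ \frac16(2-|u|)^3,&1\le|u|\le2,\\ 0,&|u|\ge2.\end{cases}$$

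It is $C^2$, with $0\le B\le2/3$, $|B'|\le2/3$, and $-2\le B''\le1$. On $[0,1]$ we have $B''(u)=3u-2$.

We also use the following *covering principle*. If a map $\mathcal N$ and nonempty sets $I_0,\dots,I_m$ satisfy $\mathcal N(I_k)\supset I_{k+1}$ for $k<m$, then some $y$ has $\mathcal N^k(y)\in I_k$ for all $k\le m$. To find it, choose a point of $I_m$ and take successive preimages.

### 3.3. Convex Splines in One Variable

Let $Q\ge2$ and $1\le m\le T-4$. A *word* is a sequence $\nu=(\nu_0,\dots,\nu_{m-1})$ with entries in $\{0,\dots,Q-1\}$. It *meets* a set $E\subset\{0,\dots,m-1\}\times\{0,\dots,Q-1\}$ at stage $k$ if $(k,\nu_k)\in E$.

Put $\theta=5/12$, $h=1/(600Q)$, and $\lambda=6^T$. Zone $k$ is the interval $J_k=[0.99\,\theta^k,\theta^k]$. For $0\le i<Q$ define

$$c_{ki}=\theta^k\bigl(0.99+(6i+3)h\bigr),\qquad u_{ki}(y)=\frac{y-c_{ki}}{h\theta^k}.$$

*Cell* $(k,i)$ is the set where $|u_{ki}|\le2$, and its *core* is the set where $0\le u_{ki}\le1/6$. The cells of stage $k$ lie in $J_k$ and are separated by gaps of length $2h\theta^k$. Let

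$$f_E(y)=\lambda\Bigl[\max\{y,0\}^3+\sum_{k,i}A_{ki}\,\theta^{3k}h^2B(u_{ki}(y))\Bigr],\qquad A_{ki}=\begin{cases}9/4,&(k,i)\in E,\\ 1/2,&(k,i)\notin E,\end{cases} \tag{4}$$

and let $\pi_E=(f_E,[-1,7],7)$. The *base run* for $s$ is the run on $\pi_\emptyset$ with the stopping test ignored. Its iterates are denoted by $y_j$.

**Lemma 11.** *Each $\pi_E$ belongs to $\mathcal S(5mQ+2)$. Moreover:*

*(a) For every $s\in S$, the base run visits at most one cell of each stage. If it visits no cell of $E$ before iteration $T$, then $\phi(\pi_E,s)=T$.*

*(b) If $k$ is the smallest stage occurring in $E$, then $\phi(\pi_E,s)\ge k+5$ for every $s\in S$.*

*(c) For every word $\nu$ there is $\varsigma_\nu\in[2,2.04]$ such that $\phi(\pi_E,s(\varsigma_\nu))=k+5$ whenever $\nu$ first meets $E$ at stage $k$.*

*Proof.* For $y>0$ write

$$f_E=\lambda y^3(1+e_0),\qquad f_E'=\lambda y^2(3+e_1),\qquad f_E''=\lambda y(6+e_2).$$

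Outside the cells, $e_0=e_1=e_2=0$. In cell $(k,i)$ put $v=y/\theta^k\in[0.99,1]$. Since $h\le1/1200$,

$$0\le e_0\le2\cdot10^{-6},\qquad|e_1|\le0.002,\qquad e_2=A_{ki}B''(u_{ki})/v. \tag{5}$$

In particular $6+e_2\ge1.45$, so $f_E$ is convex. It has $5mQ+1$ knots.

*Steps from outside $E$.* The Newton step has length $\omega y$, where $\omega=(3+e_1)/(6+e_2)$. Outside the cells of $E$ we have $-1.011\le e_2\le0.506$, and therefore

$$0.46\le\omega\le0.602. \tag{6}$$

The predicted reduction of this step is at most $1.501\lambda\omega y^3$. Its actual reduction, wherever it lands, is at least

$$\lambda y^3\bigl[\omega(3-3\omega+\omega^2)-2\cdot10^{-6}\bigr]\ge1.55\lambda\omega y^3 .$$

Thus $\rho>1$.

If $\Delta\ge1$, such a step can be shortened by the trust region only when $y>2$. It then lands above 1, so both ends lie where $f_E=\lambda y^3$. The actual reduction exceeds the predicted one by $\lambda\Delta^3$, and again $\rho>1$.

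By induction, every step of every base run has $\rho>1$, and all radii are at least 1. The run on $\pi_E$ agrees with the base run up to and including the first iterate in a cell of $E$.

*Proof of (a) and (b).* The base iterates decrease, and by (6) a step from $J_k$ lands below $J_k$. Hence each zone is visited at most once. We claim that

$$y_j>\theta^{j-3}\qquad(j\ge3). \tag{7}$$

Indeed, $y_1=6$, $y_2\ge3$, and $y_3\ge3/2$. Suppose (7) holds at $j$. If $y_j$ is in no cell, then $y_{j+1}\ge y_j/2>\theta^{j-2}$. If it is in a cell of stage $k$, then $k\le j-4$, and $y_{j+1}\ge0.398\cdot0.99\,\theta^{j-4}>\theta^{j-2}$. This proves (7).

For $y\ge\theta^T$ we have $\chi(y)=\min\{f_E'(y),y+1\}\ge1$, because $6\theta^2>1$. So none of $y_0,\dots,y_T$ passes the stopping test. By (7), zone $k$ is not reached before iteration $k+4$. Parts (a) and (b) follow.

*Proof of (c).* Let $\mathcal N(y)=(1-\omega)y$ be the Newton map of $f_\emptyset$, and consider a core of stage $k$.

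- At its left end, $e_1=0$ and $e_2\le-1$. Hence $\mathcal N(y)\le0.4\,\theta^k<0.99\,\theta^{k+1}$.
- At its right end, $e_2\ge-0.758$ and $\omega\le0.573$. Hence $\mathcal N(y)\ge0.422\,\theta^k>\theta^{k+1}$.

By continuity, $\mathcal N$ maps this core over $J_{k+1}$.

For $\varsigma\in[2,2.04]$, the base run begins

$$7,\quad 6,\quad 6-\varsigma,\quad \frac{6-\varsigma}2,\quad \frac{6-\varsigma}4,$$

so $y_4$ ranges over all of $J_0$. All later steps are Newton steps. By the covering principle, there is $\varsigma_\nu$ for which $y_{k+4}$ lies in the core of cell $(k,\nu_k)$ for every $k<m$.

At the first such core in $E$, (5) gives $1.45\le6+e_2\le2.625$, so $\omega>1$. Since $\Delta\ge1\ge y$, the trial point lies in $[-1,0]$, where $f_E=\chi=0$. The actual reduction is at least $\lambda y^3$. The predicted reduction is at most $f_E'^2/(2f_E'')<4\lambda y^3$. Thus $\rho>1/4$, the step is accepted, and the run stops at iteration $k+5$. □

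*Proof of Theorem 5(c), and of Theorem 6 for $\mathcal S$.* Let $Q=2^r$, and encode binary digits as signs. For a stage $k$, a position $b\le r$, and a sign $\sigma$, put

$$E(k,b,\sigma)=\{(k,i):\text{the }b\text{th binary digit of }i\text{ is }\sigma\}.$$

By Lemma 11, the corresponding problems form a switch family of size $mr$, indexed by $(k,b)$, with times $k+5$.

For Theorem 5(c), take $m=\lfloor T/2\rfloor-4\ge T/4$ and $r=\lfloor\log_2(K/(3T))\rfloor\ge1$. Then $5mQ+2\le K$, and Lemma 10(a) applies. For Theorem 6, take $m=1$ and $r\ge\max\{1,2N\}$, and use Lemma 10(b). □

### 3.4. Polynomial and Analytic Problems in Three Variables

The spline construction uses new pieces at every iteration. To remove that need, we use three variables. The variable $t$ counts iterations, $z$ follows a Newton orbit determined by $\varsigma$, and $w$ stays at a bound until it is released to end the run.

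A *clock* is a smooth function $\gamma$ on a compact interval $I$, together with points $t_0,\dots,t_{T+1}$, such that the following hold for $0\le j\le T$.

(C1) $[t_j-1,t_j+1]\subset I$, $|\gamma'(t_j)|\ge1$, $\gamma''(t_j)>0$, and $t_{j+1}=t_j-\gamma'(t_j)/\gamma''(t_j)$. Also $|t_{j+1}-t_j|\le|t_1-t_0|=1$.

(C2) $\gamma(t_j)-\gamma(t_{j+1})>\gamma'(t_j)^2/(2\gamma''(t_j))$.

(C3) For each $k<T$ there are smooth functions $d_k$ and $g_k$ with the following properties. First, $d_k(t_{k+1})<0$ and $d_k'(t_{k+1})=-\gamma'(t_{k+1})$. Second, the number

$$G_{kj}=g_k(t_j)+g_k'(t_j)(t_{j+1}-t_j)$$

is zero for $j=k$ and at least 1 otherwise.

The *polynomial clock* is $\gamma(t)=4^Tt^3$ on $[-1,3]$, with $t_j=2^{1-j}$. Here (C2) reads $7/8>3/4$. Take $d_k=-\gamma$ and $g_k(t)=4(1-3v-v^3)$, where $v=t/t_k$. Then $G_{kj}=2(v-1)^2(v+2)$ at $v=2^{k-j}$, which gives (C3).

The *analytic clock* is $\gamma(t)=-t+(1-\cos2\pi t)/(4\pi^2)$ on $[-1,T+1]$, with $t_j=j$. Here (C2) reads $1>1/2$. Take $d_k(t)=\sin(t-k-1)-1$ and $g_k(t)=(t-k-1)^2+1$. Then $G_{kj}=(j-k)^2$.

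Fix a clock, a function $W\in C^2[-5,5]$ with $W''\ge1/5$, and a point $z_0\in[-5,5]$. For $\varsigma>1$ define the *reference sequence* as follows. Set $\Delta_0=1$. Let $z_{j+1}$ minimize the Taylor model of $W$ at $z_j$ over $[-5,5]\cap[z_j-\Delta_j,z_j+\Delta_j]$, and put

$$\Delta_{j+1}=\max\{\Delta_j,\ \varsigma|t_{j+1}-t_j|,\ \varsigma|z_{j+1}-z_j|\}.$$

Thus $\Delta_1=\varsigma$. For $H\in C^2[-5,5]$ write

$$R_j(H)=H(z_j)+H'(z_j)(z_{j+1}-z_j).$$

**Lemma 12.** *Let $H_1,\dots,H_M\in C^2[-5,5]$ and $0\le k_1,\dots,k_M<T$. Suppose that*

$$\text{for every }a\in\{\pm1\}^M\text{ there is }\varsigma>1\text{ with }a_iR_{k_i}(H_i)\ge1\text{ for all }i. \tag{8}$$

*Put $\Lambda=\max_i(\|H_i\|_\infty+10\|H_i'\|_\infty)$, and define*

$$f_{i,\sigma}(t,z,w)=\gamma(t)+w^3d_{k_i}(t)+\mu W(z)+\mu^2w\,U(t,z),\qquad U=\tfrac12+\Lambda g_{k_i}(t)-\sigma H_i(z). \tag{9}$$

*For all sufficiently small $\mu>0$, these functions on $I\times[-5,5]\times[0,1]$, started at $(t_0,z_0,0)$, form a switch family with times $k_i+1$.*

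*Proof.* Constants in $O(\mu)$ may depend on $T$ and on the given functions, but not on $s$.

Suppose that the run is at $(t_j,z_j,0)$ with the reference radius $\Delta_j\ge1$, where $j<T$. By (C1), $\chi\ge1$ there. Let $q^\gamma$ and $q^W$ be the Taylor models of $\gamma$ and $W$ without constant terms. The term $w^3d_{k_i}$ does not enter the model at $w=0$, so

$$q_j(p)=q^\gamma(p_t)+\mu q^W(p_z)+\mu^2p_w\,(U+U_tp_t+U_zp_z),\qquad 0\le p_w\le1 .$$

Let $M_0$ and $M_1$ be the minima of $q_j$ with $p_w=0$ and $p_w=1$. The first is attained only at $p^*=(t_{j+1}-t_j,\ z_{j+1}-z_j,\ 0)$. At $p^*$, the expression $U+U_tp_t+U_zp_z$ equals

$$\Gamma_j=\tfrac12+\Lambda G_{k_ij}-\sigma R_j(H_i).$$

Evaluating $q_j$ at $(p_t^*,p_z^*,1)$ gives $M_1\le M_0+\mu^2\Gamma_j$. In the other direction, strong convexity gives, for all feasible $p$,

$$q^\gamma(p_t)+\mu q^W(p_z)\ge M_0+\frac{\gamma''(t_j)}2(p_t-p_t^*)^2+\frac\mu{10}(p_z-p_z^*)^2 .$$

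Completing the squares, we obtain

$$\Gamma_j-\frac{\mu^2U_t^2}{2\gamma''(t_j)}-\frac52\mu U_z^2\ \le\ \frac{M_1-M_0}{\mu^2}\ \le\ \Gamma_j. \tag{10}$$

Since $q_j$ is affine in $p_w$, two conclusions follow for small $\mu$.

*Case 1: $\Gamma_j\ge1/2$.* By (10), $M_1>M_0$, so the step is $p^*$. By (C2), its actual reduction exceeds its predicted reduction by a fixed positive number plus $O(\mu)$. Thus $\rho_j>1$, and the run follows the reference sequence for one more step.

*Case 2: $\Gamma_j<0$.* By (10), $M_1<M_0$, so every minimizer has $p_w=1$. The trial point has $w=1$ and $t=t_{j+1}+O(\mu)$. Suppose that $j=k_i$. Then (C2) and $d_j(t_{j+1})<0$ give $\rho_j>1$. At the new point, (C3) gives

$$\partial_tf=O(\mu),\qquad\partial_zf=O(\mu),\qquad\partial_wf=3d_j(t_{j+1})+O(\mu)<0 .$$

Because $w$ is at its upper bound, $\chi=O(\mu)\le\varepsilon$. The run stops at iteration $k_i+1$.

For $j\ne k_i$, Case 1 holds because $|R_j(H_i)|\le\Lambda$. Hence every cost is at least $k_i+1$. At $j=k_i$ we have $\Gamma_j=1/2-\sigma R_j(H_i)$. Case 1 then holds for at least one sign $\sigma$, and that problem has cost $T$. This proves (S1). With $\varsigma$ from (8) and $\sigma=a_i$, Case 2 holds at $j=k_i$. This proves (S2). □

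**Lemma 13.** *Let $1\le m\le T-2$, $r\ge1$, and $Q=2^r$. For either clock, (8) can be satisfied with $2\le k_i\le m+1$ in each of the following ways:*

*(a) $M=m$, with $W$ a polynomial of degree six and all $H_i$ affine;*

*(b) $M=mr$, with $W$ and all $H_i$ cubic splines on a common set of $16Q$ knots;*

*(c) $M=mr$, with $W$ and all $H_i$ polynomials of degree at most $CQ^3$.*

*Proof.* (a) Let $W(z)=z^6/30-z^4/6+5z^2/8$, so that $W''=(z^2-1)^2+1/4$. Its Newton map is $-V$, where $V$ is the odd function

$$V(z)=\frac{4z^3/3-4z^5/5}{(z^2-1)^2+1/4}.$$

We have $V(0.5)<0.18$, $V(0.9)>1.74$, $V(1.1)>1.65$, and $V(1.25)<0.29$. So $V$ maps each of $I_-=[0.5,0.9]$ and $I_+=[1.1,1.25]$ over both of them.

Take $z_0=3/2$. The first step is a Newton step, to $z_1=126/145$. The Newton step from $z_1$ is negative and longer than $2.4$. For $\varsigma\in z_1+I_+\subset(1.96,2.12)$, we therefore have $z_2=z_1-\varsigma$ and $\Delta_2=\varsigma^2>2.5$. As $\varsigma$ varies, $-z_2$ ranges over $I_+$.

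By the covering principle, we can choose $\varsigma$ so that $(-1)^kz_{k+1}$ lies in a prescribed one of $I_\pm$ for each $k=2,\dots,m+1$. The Newton steps on this orbit have length at most $2.5$, so none is shortened. The functions $H_k(z)=10((-1)^kz-1)$ satisfy $R_k(H_k)=H_k(z_{k+1})$, which proves (8).

(b) and (c). Put $h=1/(8Q)$. For $0\le\nu<Q$ let $c_\nu=1+(8\nu+4)h$ and $I_\nu=[c_\nu,c_\nu+2h/3]\subset[1,2]$. Let $\sigma_{\nu b}\in\{\pm1\}$ be the $b$th binary digit of $\nu$. Define

$$\bar W(z)=\frac{z^2}2+\frac38h^2\sum_\nu B\Bigl(\frac{|z|-c_\nu}h\Bigr),\qquad \bar H_b(z)=2\sum_\nu\sigma_{\nu b}\sum_{i=-1}^2B\Bigl(\frac{|z|-c_\nu}h-i\Bigr).$$

These are $C^2$ cubic splines with knots among $\pm(c_\nu+ih)$, $-3\le i\le4$. The integer translates of $B$ sum to one, so $\bar H_b=2\sigma_{\nu b}$ on $\pm I_\nu$.

Let $W$ and $H_b$ be any functions within $1/100$ of $\bar W$ and $\bar H_b$, together with their first two derivatives. For (b), use the splines themselves. For (c), note that their second derivatives have Lipschitz constants at most $CQ^3$. Jackson's theorem approximates an $L$-Lipschitz function on $[-5,5]$ to within $CL/d$ by a polynomial of degree $d$. Applying it to the second derivatives and integrating twice gives suitable polynomials of degree at most $CQ^3$.

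In either case, $W''\ge0.24$ and $|W'(z)-z|\le0.03$. Let $\mathcal N$ be the Newton map of $W$.

- At the left end of $I_\nu$, $W''\le0.26$, so $\mathcal N<-2$.
- At the right end, $W''\ge0.99$, so $\mathcal N>-1$.

Thus $\mathcal N(I_\nu)\supset[-2,-1]$. In the same way, $\mathcal N(-I_\nu)\supset[1,2]$.

Take $z_0=5$ and $\varsigma\in[2,3]$. The first two steps are shortened, giving $z_1=4$, $z_2=4-\varsigma$, and $\Delta_2\ge4$. By the covering principle, any indices $\nu_2,\dots,\nu_{m+2}$ can be realized with $(-1)^kz_k\in I_{\nu_k}$. The Newton steps on this orbit have length at most 4 and are not shortened. Hence

$$|R_k(H_b)-2\sigma_{\nu_kb}|\le0.05\qquad(2\le k\le m+1,\ 1\le b\le r).$$

This proves (8) with the indices $i=(k,b)$. □

*Proof of Theorem 5(b), and of Theorem 6 for $\mathcal A$.* Use the polynomial clock and $m=\lfloor T/2\rfloor-2$. In (9), the terms not involving $W$ or $H_i$ have degree at most six. Lemmas 12 and 13 give switch families

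- of size $m$ in $\mathcal P(3,6,1)$;
- of size $mr$ in $\mathcal P(3,6,16\cdot2^r+1)$;
- of size $mr$ in $\mathcal P(3,C8^r,1)$.

All times are at most $T/2$. When $KD$ is below an absolute constant, use the first family. Otherwise $\max\{K,D\}\ge\sqrt{KD}$, and one of the other two is available with $r\ge C^{-1}\log(KD)$. Lemma 10(a) gives the bound for $n=3$. For $n>3$, add the squares of further variables in $[-1,1]$, started at zero. These variables never move.

For Theorem 6, use the analytic clock and Lemma 13(c), with $m=1$ and $r\ge\max\{1,2N\}$. The partial derivatives of $\gamma(t)+w^3d_k(t)$ of orders one to three are bounded by 12. So the problems belong to $\mathcal A$ for small $\mu$. All times equal 3, and Lemma 10(b) applies. □

## 4. The Complexity of Parameter Estimation

*4.1. Tuning on a Given Test Set.* We now consider the minimization of the total cost on a given test set, as in [2, 4]. Fix $\varepsilon=1/2$. The input consists of $T$ in unary and finitely many problems in $\mathcal S$, all with rational data.

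**Theorem 14.** *Fix $\alpha\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can do either of the following:*

*(a) approximate the least total cost within a factor $T^{1-\alpha}$;*

*(b) return a rational $s\in S$ whose total cost is within that factor of the least.*

Every parameter vector is within a factor $T$, so the exponent cannot be improved.

*Proof.* Take a 3-SAT formula with $m$ variables and $J$ clauses. Use (4) with $Q=2$, so that words are truth assignments. For each clause, take the problem $\pi_E$ in which $E$ consists of the pairs $(k,i)$ such that setting variable $k$ to $i$ satisfies the clause. Set

$$T=(4J(m+4))^{\lceil1/\alpha\rceil}.$$

This input has polynomial size.

If the formula is satisfiable, Lemma 11(c) gives total cost at most $J(m+4)$. Conversely, suppose that some $s$ has total cost below $T$. By Lemma 11(a), its base run visits a cell belonging to every clause before iteration $T$, and at most one cell of each stage. The visited cells therefore define a partial assignment that satisfies the formula. Since $T^{1-\alpha}J(m+4)\le T/4$, part (a) follows.

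For (b), it remains to recover the assignment from such an $s$ in polynomial time. The base run satisfies

$$y_{j+1}=\max\{\mathcal N(y_j),\,y_j-\Delta_j\},\qquad\Delta_{j+1}=\max\{\Delta_j,\,\varsigma(y_j-y_{j+1})\}.$$

Here $\mathcal N$ is continuous on $(0,7]$, and $\mathcal N'=f_\emptyset'f_\emptyset'''/(f_\emptyset'')^2$ away from the knots. Since $Q=2$, we have $|f_\emptyset'''|\le C\lambda$, and (5) gives $|\mathcal N'|\le C$. Errors in the recursion thus grow by a factor of at most $C\varsigma$ per step. Polynomially many bits suffice to compute $y_0,\dots,y_T$ within $10^{-4}\theta^T$.

Set variable $k$ to $i$ if a computed iterate is within this distance of cell $(k,i)$, and set the remaining variables arbitrarily. The two cells of stage $k$ are $\theta^k/600$ apart, and by (6) only one iterate can be that close to either of them. So the rule is unambiguous, and it recovers every visited cell.

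If the formula is satisfiable, an algorithm as in (b) therefore yields a satisfying assignment, which can be checked directly. □

*4.2. Derivative-Free and Finite-Precision Tuning.* A derivative-free tuner sees only the costs at parameter vectors that it chooses. For such tuners no complexity assumption is needed.

**Corollary 15.** *For every $L$ and every randomized tuner that evaluates the cost at no more than $L$ parameter vectors, there is a single problem in $\mathcal S$ with optimal cost 5 on which the returned vector has cost $T$ with probability at least $1/2$.*

*Proof.* Take $m=1$, $Q=2(L+1)$, and $E=\{(0,i)\}$ with $i$ uniform. Fix the tuner's random choices and answer every query with $T$. The base runs of its queries and its output visit at most $L+1$ cells. With probability at least $1/2$, cell $(0,i)$ is not among them. In that event, Lemma 11(a) shows that all answers were correct and that the output has cost $T$. Averaging gives a fixed $i$ with the same property. The optimal cost is 5 by Lemma 11(b) and (c). □

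One can guarantee generalization by limiting the precision of the parameters. Let $S_b$ consist of the $s\in S$ with $\varsigma\le4$ whose entries are multiples of $2^{-b}$. Define $N_b(\mathcal C,\delta)$ as in Definition 2, with $S_b$ in place of $S$ for both the output and the infimum.

**Corollary 16.** *For $b\ge11$ and every class $\mathcal C\supset\mathcal S$, we have $N_b(\mathcal C,\delta)=\Theta(b/\delta^2)$, with absolute constants.*

*Proof.* The set $S_b$ has at most $2^{4b+2}$ elements. The VC dimensions in the proof of Theorem 5(a) are therefore at most $4b+2$, which gives the upper bound.

For the lower bound, use (4) with $m=1$ and $Q=2^{b-10}$. The values of $\varsigma$ for which $y_4=(6-\varsigma)/4$ lies in a given core form an interval of length $1/(900Q)>2^{-b}$. So every vector $s_a$ of the switch family can be taken in $S_b$. The proof of Lemma 10(a) then applies with $M=b-10$. □

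## 5. Conclusion

We have determined the worst-case statistical cost of tuning the basic trust region algorithm with exact second-order models, and shown that the tuning itself is computationally hard.

- (i) For piecewise polynomials of degree $D\ge6$ in fixed dimension $n\ge3$, the required number of test problems is $\Theta(T\log(KD)/\delta^2)$. Minimizing the total test cost attains this order, and no other tuner improves on it.
- (ii) For analytic problems in three variables with bounded first three derivatives, and for convex splines with unrestricted knots, no finite test set suffices. With parameters of $b$ bits, $\Theta(b/\delta^2)$ problems are necessary and sufficient for general objectives.
- (iii) On a given test set of convex splines in one variable, even an approximation within $T^{1-\alpha}$ is NP-hard.
- (iv) These are worst-case results in exact arithmetic. They do not show that the particular values found in [1, 2, 4] are overfitted. The instances for Theorems 5 and 14 have coefficients exponentially large in $T$, whereas the class $\mathcal A$ has uniformly bounded derivatives. The sharp dependence on $n$, and the corresponding bounds for interpolation models, remain open.

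## References

[1] N. I. M. Gould, D. Orban, A. Sartenaer, and Ph. L. Toint, "Sensitivity of trust-region algorithms to their parameters," *4OR*, vol. 3, pp. 227–241, 2005.

[2] C. Audet and D. Orban, "Finding optimal algorithmic parameters using derivative-free optimization," *SIAM Journal on Optimization*, vol. 17, no. 3, pp. 642–664, 2006.

[3] T. M. Ragonneau, *Model-Based Derivative-Free Optimization Methods and Software*, Ph.D. thesis, arXiv:2210.12018, 2022.

[4] J. Gao, J. Cao, and Y. Yang, "A derivative-free trust region algorithm with nonmonotone filter technique for bound constrained optimization," *Mathematical Problems in Engineering*, vol. 2018, 2018.

[5] R. Gupta and T. Roughgarden, "A PAC approach to application-specific algorithm selection," *SIAM Journal on Computing*, vol. 46, no. 3, pp. 992–1017, 2017.

[6] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik, "How much data is sufficient to learn high-performing algorithms? Generalization guarantees for data-driven algorithm design," in *Proceedings of STOC*, 2021.

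[7] P. Bartlett, P. Indyk, and T. Wagner, "Generalization bounds for data-driven numerical linear algebra," in *Proceedings of COLT*, 2022.

[8] D. Sharma, "Gradient descent with provably tuned learning-rate schedules," preprint, 2025.

[9] M.-F. Balcan, T. Dick, T. Sandholm, and E. Vitercik, "Learning to branch," in *Proceedings of ICML*, 2018.

[10] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, pp. 131–148, 1995.

[11] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, no. 8, pp. 2159–2173, 1998.

[12] D. G. Saari and J. B. Urenko, "Newton's method, circle maps, and chaotic motion," *American Mathematical Monthly*, vol. 91, no. 1, pp. 3–17, 1984.

[13] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, no. 6, pp. 2833–2852, 2010.

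[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
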